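# The Complexity of Stationary Infection Probabilities in Acyclic Trade Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions in a trade network exposed to contagion depend on the long-run probability that each stakeholder is infected. For acyclic networks, McAlister, Brunner, Galvin and Fefferman obtain these probabilities by forward substitution in a mean-field recursion. We ask whether acyclicity also makes the probabilities of the underlying Markov chain efficiently computable. Suppose first that each stakeholder's per-step probabilities of recovery and exposure sum to at most one. Exact computation is then #P-hard, even with three tiers, but we give a fully polynomial randomized approximation scheme. Its running time is polynomial in the number of digits of the rates, so it handles exponentially rare infection and exponentially separated time scales. The method repeatedly squares and resamples a distribution of triangular Boolean matrices, and acyclicity keeps the errors from compounding. If the sums may exceed one, as the convergence theorem for the recursion allows, it is PSPACE-hard to distinguish an infection probability of at most 1/5 from one of at least 4/5. The hard networks are acyclic, have some sums close to two, and use exponentially small rates.

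**Highlights**

- When recovery and exposure probabilities sum to at most one, stationary infection probabilities on acyclic networks can be approximated to any relative error in randomized polynomial time.
- Without this condition, even coarse approximation is PSPACE-hard.
- The same contrast holds for checking approximate Nash equilibria with finite strategy sets.

## 1. Introduction

Trade in animals links economic decisions to the spread of disease. McAlister, Brunner, Galvin and Fefferman [1] model this link as a game on an acyclic network, in which players repeatedly become infected and recover. They show that a recursion for the infection probabilities converges to a fixed point, which can be found one player at a time. This lets them compute payoffs and best responses.

The recursion treats the states of a buyer and its supplier as independent. It is therefore a mean-field approximation, of a kind familiar in network epidemiology [2]. Acyclicity does not supply that independence, since a healthy buyer is evidence about the health of its supplier. We ask whether acyclicity nevertheless makes the true probabilities accessible.

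For epidemics without reinfection, computing an infection probability is a network reliability problem, and exact computation is hard [3, 4]. Approximation is much better understood than it was a few years ago. Arenas, Croquevielle, Jayaram and Riveros [5] gave a fully polynomial randomized approximation scheme (FPRAS) for counting the words accepted by a nondeterministic automaton, and faster schemes have followed [6]. Two-terminal reliability has an FPRAS on acyclic graphs [7, 8] and, by recent work of Feng, Fu and Guo [9], on all graphs.

To use such methods with reinfection, one makes a copy of the network for each time step. The cost then grows polynomially with the number of steps, as it does for direct simulation. But the number of steps needed to approach stationarity can be exponential in the length of the input. This happens when some players change state far more slowly than others.

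We reduce the dependence on the number of steps from polynomial to polylogarithmic. The result requires an acyclic network in which recovery and exposure can be treated as mutually exclusive events within one step. To our knowledge, it is the first FPRAS for these stationary probabilities with rates written in binary. Its main ingredient is a stability estimate for long products of random triangular Boolean matrices.

We also show that some assumption besides acyclicity is needed, unless PSPACE has efficient randomized algorithms. Hardness is known for synchronous systems whose vertices are given logical update rules, including acyclic systems [10, 11]. Here every player follows the same infection rule, and an infected supplier can only raise its chance of infection in the next step. We build logical negation from this rule by making infection pulses of opposite phase cancel.

Section 2 defines the Markov chain. Section 3 proves the approximation and hardness results, and Section 4 applies them to the game. Section 5 gives a numerical example, and Section 6 discusses extensions and limits. Two technical lemmas are proved in the appendices.

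## 2. Stochastic Trade Network Contagion

Number the players $1,\dots,n$ so that suppliers precede their buyers. Merge the environmental sources into a vertex $0$, which is always infected. A *network* consists of rational transmission probabilities $s_{ij}\ge0$, for $0\le j<i$, and rational recovery probabilities $f_i\in(0,1]$, all written in binary. We assume that $\sigma_i:=\sum_{j<i}s_{ij}<1$.

Let $I_i(t)\in\{0,1\}$ be the state of player $i$. Given $I(t)$, the players update independently, with

$$
P\big(I_i(t+1)=1\mid I(t)\big)=(1-f_i)I_i(t)+(1-I_i(t))h_i(t),
\qquad h_i(t)=\sum_{j<i}s_{ij}I_j(t). \tag{1}
$$

This is the rule of [1] at a fixed strategy profile, with the independence of the updates made explicit.

From any state, all players are healthy after one step with probability at least $\prod_i\min(f_i,1-\sigma_i)>0$. Hence the chain converges to a unique stationary law. Let $p_B$ be the stationary probability that some player in the set $B$ is infected, and write $p_i=p_{\{i\}}$.

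Replacing $\mathbb E[I_iI_j]$ by $\mathbb E[I_i]\mathbb E[I_j]$ in the expectation of (1) gives the recursion of [1]. By [1, Theorem 1], its limit is

$$
p_0^*=1,\qquad p_i^*=\frac{\sum_{j<i}s_{ij}p_j^*}{f_i+\sum_{j<i}s_{ij}p_j^*}. \tag{2}
$$

Our results depend on the following *short step condition*:

$$
f_i+\sigma_i\le1\quad\text{for every player } i. \tag{H}
$$

Under (H), each player can be thought of as recovering, being exposed to one source, or doing neither. The convergence theorem of [1] does not require (H).

In the toy model of [1, Section 5], a player with strategy $x_i$ has $f_i=x_i$ and $\sigma_i\le\epsilon_0(1-x_i)+(1-x_i)^2$, where $\epsilon_0$ is the environmental rate. Thus $f_i+\sigma_i\le1-(1-x_i)(x_i-\epsilon_0)$, and (H) holds whenever every $x_i\ge\epsilon_0$.

We will use Hoeffding's inequality [12]: an average of $N$ independent variables in $[0,c]$ exceeds its mean by more than $\zeta c$ with probability at most $e^{-2N\zeta^2}$, and likewise for the lower tail.

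## 3. Stationary Probabilities of Infection

### 3.1 Exact computation

We first show that (2) is unlikely to have an efficient exact replacement.

**Theorem 1.** *Computing $p_i$ to within $2^{-b}$, with $b$ given in unary, is #P-hard under Turing reductions. This holds for networks satisfying (H) that consist of producers, distributors and one consumer.*

*Proof.* Counting the vertex covers of a graph is #P-complete [4]. Take a graph with $N$ vertices and $m\ge1$ edges. For $k\in\{1,\dots,m+1\}$ and $0<\tau\le1/2$, create:

- a producer for each vertex $v$, with $s_{v0}=f_v=\tau^2$;
- a distributor for each edge $e=\{u,v\}$, with $s_{eu}=s_{ev}=1/4$ and $f_e=\tau$;
- a consumer $c$, with $s_{ce}=1/(4m)$ for every $e$ and $f_c=k/(4m)$.

Condition (H) holds. At stationarity, the vector $\xi$ of producer states is uniform, and it changes in one step with probability at most $N\tau^2$. For any $g:\{0,1\}^N\to[0,1]$, stationarity of $g(\xi)I_i$ therefore gives

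$$
\big|\mathbb E\big[g(\xi)\big((1-I_i)h_i-f_iI_i\big)\big]\big|\le N\tau^2. \tag{3}
$$

Put $\chi_e=\max(\xi_u,\xi_v)$ and $C=\sum_e\chi_e$. Taking $i=e$ and $g=1-\chi_e$ gives $P(\chi_e=0,I_e=1)\le N\tau$. The balance equation $\mathbb E[(1-I_e)h_e]=\tau p_e$ gives $P(\chi_e=1,I_e=0)\le4\tau$.

Now take $i=c$ and $g=1/(k+C)$ in (3), and replace $\sum_eI_e$ by $C$. This yields

$$
\left|p_c-\mathbb E\frac{C}{k+C}\right|\le4mN\tau^2+m(N+4)\tau\le7mN\tau .
$$

So $(1-p_c)/k$ is within $7mN\tau$ of $\sum_{j=0}^mP(C=j)/(k+j)$.

As $k$ varies, these sums form a linear system whose matrix is the Hilbert matrix. It is invertible, and its inverse has entries of polynomial bit length. Polynomially large values of $b$ and $\log(1/\tau)$ therefore determine $P(C=m)$ with error less than $2^{-N-1}$. The number of vertex covers is $2^NP(C=m)$. ∎

### 3.2 Approximation by squaring and resampling

Under (H), one step of the chain is multiplication by a random lower triangular Boolean matrix. We would like to reach time $T$ by squaring its law $\log_2T$ times, shortening the list of matrices after each squaring. The difficulty is that an early approximation is then used on the order of $T$ times. We need a notion of approximation that survives this repetition.

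All matrices in this subsection are $d\times d$ and lower triangular, with entries in $\{0,1\}$. They are multiplied using OR and AND. For index sets $A,B$, let

$$
\mathcal E(A,B)=\{M: M_{ji}=1\text{ for some }i\in A,\ j\in B\}.
$$

For a law $\mu$ on matrices, put $\delta_i=\mu\{M_{ii}=0\}$. Let $\delta(A,B)=\min_{i\in A\cap B}\delta_i$, with $\delta(A,B)=1$ if $A\cap B=\emptyset$. Call a law $\hat\mu$ an *$\eta$-sketch* of $\mu$ if

$$
|\hat\mu(\mathcal E(A,B))-\mu(\mathcal E(A,B))|\le\eta\,\delta(A,B)\,\mu(\mathcal E(A,B))
\quad\text{for all }A,B. \tag{4}
$$

The factor $\delta(A,B)$ demands more accuracy where infection can persist for a long time. Lemma 2 in Appendix A constructs sketches of polynomial size.

The next lemma is where acyclicity enters. Its proof begins with two classical ideas: comparing random graphs one independent piece at a time [13], and differentiating a connection probability [14].

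**Lemma 1.** *Let $M_1,\dots,M_r$ be independent, with $r\le T$, and suppose that*

$$F=P(M_r\cdots M_1\in\mathcal E(A,B))>0.$$

*Suppose the factors indexed by $\mathcal J$ have law $\mu$. Let $\hat F$ be the same probability when those factors instead have law $\hat\mu$, an $\eta$-sketch of $\mu$ with $\eta\le1/2$. Then $\hat F>0$ and*

$$
e^{-6\eta d}\le\frac{\log(eT/\hat F)}{\log(eT/F)}\le e^{6\eta d}.
$$

*Proof.* Give the factors in $\mathcal J$ the law $\mu_\lambda=(1-\lambda)\mu+\lambda\hat\mu$. Let $\mathcal S$ be the event that the product lies in $\mathcal E(A,B)$, and let $F(\lambda)=P(\mathcal S)$. This is a polynomial in $\lambda$, and $F(\lambda)\ge(1-\lambda)^TF>0$ for $\lambda<1$.

Let $A_t$ be the set reached from $A$ through the first $t-1$ factors. Let $B_t$ be the set from which the factors after $M_t$ lead to $B$. The pair $(A_t,B_t)$ is independent of $M_t$, and $\mathcal S=\{M_t\in\mathcal E(A_t,B_t)\}$. Hence

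$$
F'(\lambda)=\sum_{t\in\mathcal J}\mathbb E\big[(\hat\mu-\mu)(\mathcal E(A_t,B_t))\big].
$$

By (4), $\mu\le2\mu_\lambda$ on every event $\mathcal E(\cdot,\cdot)$. Applying (4) to each summand therefore gives

$$
|F'(\lambda)|\le2\eta\,\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{t\in\mathcal J}\delta(A_t,B_t)\Big]. \tag{5}
$$

On $\mathcal S$, there is a path $v_0,\dots,v_r$ from $A$ to $B$ with $(M_t)_{v_tv_{t-1}}=1$ for every $t$. Triangularity makes the path nondecreasing, so it moves at most $d-1$ times. The steps at which it stays at $i$ form an interval. At each of them, $(M_t)_{ii}=1$ and $i\in A_t\cap B_t$.

Let $\Lambda_i$ be the length of the longest run of consecutive members of $\mathcal J$ with $(M_t)_{ii}=1$. On $\mathcal S$, we have shown that

$$
\sum_{t\in\mathcal J}\delta(A_t,B_t)\le d+\sum_i\delta_i\Lambda_i .
$$

Taking $A=B=\{i\}$ in (4) gives $\mu_\lambda\{M_{ii}=0\}\ge\delta_i/2$. A union bound over the start of a run then gives $P(\delta_i\Lambda_i>y)\le Te^{-y/2}$. With $G(\lambda)=\log(eT/F(\lambda))\ge1$, it follows that

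$$
\mathbb E[\mathbf 1_{\mathcal S}\delta_i\Lambda_i]\le\int_0^\infty\min\big(F(\lambda),Te^{-y/2}\big)\,dy=2F(\lambda)G(\lambda).
$$

Substituting in (5) gives $|F'|\le6\eta dFG$. Thus $|(\log G)'|\le6\eta d$ on $[0,1)$. Integrate and let $\lambda\to1$. ∎

Call a law *explicit* if it is given as a list of outcomes with rational probabilities. A *program* is a sequence of matrix laws $\nu_1,\dots,\nu_m$. Each is either explicit or is specified as the law of a product of two independent matrices with earlier laws.

**Theorem 2.** *Given a program, an integer $b\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm produces an explicit law $\hat\nu$ supported within the support of $\nu_m$. With probability at least $3/4$,*

$$
e^{-\varepsilon}\le\frac{\hat\nu(\mathcal E(A,B))}{\nu_m(\mathcal E(A,B))}\le e^{\varepsilon}
$$

*simultaneously for all $A,B$ with $\nu_m(\mathcal E(A,B))\ge2^{-b}$. The running time is polynomial in the size of the program, $b$ and $1/\varepsilon$.*

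*Proof.* Set $T=2^m$, $L=m+b+2$ and $\eta=\varepsilon/(24dmL)$. Let $N$ be the support bound of Lemma 2 for this $\eta$ and failure probability $1/(4m)$. Let $K$ be the least integer with $TN2^{-K}\le\varepsilon2^{-b}/(12m)$.

For $k=1,\dots,m$, modify line $k$ of the program as follows.

1. Write out its current law $\mu$. The earlier lines have already been replaced, so a product has at most $N^2$ outcomes.
2. Use Lemma 2 to obtain an $\eta$-sketch of $\mu$.
3. Round all its weights but one down to multiples of $2^{-K}$, and give the remaining mass to that one. Replace line $k$ by the result.

Output the last line. Rounding keeps all numbers at polynomial bit length, and no step enlarges a support. With probability at least $3/4$, all $m$ sketches are valid. Assume that they are.

Fix $A,B$, and let $F_k$ be the probability of $\mathcal E(A,B)$ under the last line after $k$ replacements. Suppose $F_0\ge2^{-b}$. We show by induction that $|\log(F_k/F_0)|\le k\varepsilon/m$.

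The induction hypothesis gives $\log(eT/F_{k-1})\le L$. Expand the last line, stopping at explicit lines and at line $k$. This expresses it as a product of at most $T$ independent factors. By Lemma 1, step 2 changes $\log F_{k-1}$ by at most

$$
(e^{6\eta d}-1)L\le12\eta dL=\frac{\varepsilon}{2m}.
$$

The resulting probability is at least $2^{-b}/3$. Step 3 changes each factor by at most $N2^{-K}$ in total variation. It therefore changes the probability by at most $TN2^{-K}$, and its logarithm by at most $\varepsilon/(2m)$. This completes the induction. ∎

We can now prove the main result. The matrix representation below is a discrete version of Harris's graphical construction [15].

**Theorem 3.** *Given a network satisfying (H) and $\varepsilon\in(0,1)$, a randomized algorithm produces an explicit law $\hat\pi$ on infection states. With probability at least $3/4$, every set $B$ of players satisfies*

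$$
e^{-\varepsilon}p_B\le\hat\pi(\text{some player in }B\text{ is infected})\le e^{\varepsilon}p_B .
$$

*The running time is polynomial in $1/\varepsilon$ and the binary length of the network.*

*Proof.* Index matrices by $0,\dots,n$, and let $\mathbf e_j$ be the unit row vectors. Let $R_i$ agree with the identity outside row $i$. That row is zero with probability $f_i$, is $\mathbf e_i+\mathbf e_j$ with probability $s_{ij}$, and is $\mathbf e_i$ otherwise. Condition (H) makes this a probability law.

With independent factors, the update $I\mapsto R_1\cdots R_nI$ has exactly the law (1). Indeed, $R_n$ acts first, so every player reads its suppliers' states before they are updated.

Start with all players healthy, and let $p_B(t)$ be the probability that some player in $B$ is infected at time $t$. This is the probability that a product of $t$ update matrices lies in $\mathcal E(\{0\},B)$. Repeated squaring describes that product by a program with $O(n+\log t)$ lines.

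Let $D$ be the product of all denominators in the input. If no path of positive transmission probabilities leads from $0$ to $B$, then $p_B(t)=p_B=0$. Otherwise, prescribing the exposures along such a path in the final steps gives $p_B(t)\ge1/D$ for $t\ge n$. Hence also $p_B\ge1/D$.

From any state, the chain becomes entirely healthy in one step with probability at least $\prod_if_i\ge1/D$. Coupling at that state gives $|p_B(t)-p_B|\le e^{-t/D}$.

Take $t$ to be the least power of two exceeding both $n$ and $4D^2/\varepsilon$. Then $e^{-t/D}\le\varepsilon/(4D)$, so $p_B(t)$ is within a factor $e^{\varepsilon/2}$ of $p_B$. Apply Theorem 2 with accuracy $\varepsilon/2$ and $b=1+\lceil\log_2D\rceil$, and output the law of column $0$. The support condition handles the sets with $p_B=0$. ∎

### 3.3 Hardness without the short step condition

When $f_i+h_i>1$, being infected now makes infection in the next step less likely. We use this effect to build logic gates. As in von Neumann's multiplexing [16], a signal is carried by the fraction of infected players in a large group. We first describe the deterministic behavior of such groups.

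Fix a *clock* $c(t)\in\{0,1\}$ with $c(t+1)=1-c(t)$. A *unit* has a rational recovery parameter $f\in(0,1]$, a drive $h(t)$ and a state $y(t)\in[0,1]$, with

$$
y(t+1)=(1-f)y(t)+(1-y(t))h(t). \tag{6}
$$

A *gate* is an ordered list of units. Each drive is a fixed linear combination of the clock, an input $u(t)\in[0,1]$, and the outputs of earlier units. The coefficients are nonnegative rationals with sum at most one.

In an *$\omega$-run*, the initial states are arbitrary, and the output of each unit is any number in $[0,1]$ within $\omega$ of its current state. The output of the gate is that of its last unit.

Put $\theta=10^{-5}$. Call a signal *low* if it is at most $1/10$, and *high* if it is at least $1-\theta$. These values encode false and true. Lemma 3 in Appendix B provides constants $\omega,J$ and gates $\Gamma_\ell$ with the following behavior in every $\omega$-run. After $J$ consecutive blocks of $\ell$ steps:

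- the output is low if the input had mean at least $1-2\theta$ on every block;
- the output is high if the input had mean at most $2/3$ on every block.

**Theorem 4.** *It is PSPACE-hard to distinguish $p_i\ge4/5$ from $p_i\le1/5$ in acyclic networks with $0<f_j<1$ and $\sigma_j<1$ for all $j$, with rates written in binary.*

*Proof.* We reduce from deciding a formula $\exists\xi_1\forall\xi_2\cdots\forall\xi_q\,\Phi$, where $q$ is even and $\Phi$ is a circuit of $g\ge1$ two-input NAND gates. This problem is PSPACE-complete [17]. Set $\Phi_q=\Phi$ and

$$
\Phi_{k-1}(\xi_1,\dots,\xi_{k-1})=\neg\big(\Phi_k(\xi_1,\dots,\xi_{k-1},0)\wedge\Phi_k(\xi_1,\dots,\xi_{k-1},1)\big).
$$

Then $\Phi_0$ is the truth value of the formula.

*The network.* We temporarily allow $f_j=1$ and $\sigma_j=1$. Fix an integer $C$ with $e^{-\theta(C-1)/4}\le\theta/4$. For an integer $Q$ to be chosen, define

$$
T_q=Jg,\qquad \ell_k=QCT_k,\qquad T_{k-1}=T_k+J\ell_k .
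$$

Thus $T_0=Jg(1+JCQ)^q$.

The clock is a player whose recovery and environmental infection probabilities are both $1$. The variable $\xi_k$ is a player for which both are $r_k=\theta/(8T_k)$. It flips with probability $r_k$ at each step.

Replace each NAND gate by $\Gamma_1$, with input the average of its two incoming signals. Call the output of this circuit $u_q$. For $k=q,\dots,1$, feed $u_k$ into $\Gamma_{\ell_k}$ and call the output $u_{k-1}$.

Finally, replace each unit by $W$ players having its recovery parameter and its drive. The output of the unit is the fraction of these players that are infected. A coefficient $a$ on this output is implemented by a transmission probability $a/W$ from each of them. The result is an acyclic network.

Start it from any law under which every $\xi_k(0)$ is uniform.

*The gates perform $\omega$-runs.* Fix a unit. Condition on the initial state and on the trajectories of all players preceding its group. Its $W$ players are then independent. Their conditional infection probabilities obey (6), and so does the average of these probabilities, which we take as the state of the unit.

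At a given time, the output differs from the state by more than $\omega$ with probability at most $2e^{-2W\omega^2}$. For a suitable $W=O(\log((g+q)T_0))$, all gates therefore perform $\omega$-runs on $[0,T_0]$ with probability at least $0.99$.

*Both values of each variable are sampled.* Call $s\in[T_k,T_0]$ *$(k,\beta)$-steady* if $\xi_k=\beta$ throughout $[s-T_k,s]$. This has probability at least

$$
\tfrac12\big(1-(1-2r_k)^{(C-1)T_k}\big)(1-r_kT_k)\ge\tfrac12-\tfrac\theta4 .
$$

When $s\ge CT_k$, the bound also holds conditionally on the history of $\xi_k$ up to time $s-CT_k$.

Consider an arithmetic progression of $Q$ times in $[T_k,T_0]$ with difference $CT_k$. Its number of $(k,\beta)$-steady times dominates a binomial variable with parameters $Q$ and $1/2-\theta/4$. It is therefore at least $Q(1-\theta)/2$, except with probability $e^{-Q\theta^2/8}$.

There are at most $2qT_0$ choices of $k$, $\beta$ and progression. Since $\log T_0=O(\log g+q\log Q)$, a polynomially large $Q$ makes the total failure probability at most $0.01$. A block of $\ell_k$ consecutive times is a disjoint union of such progressions. So, outside this failure event, every such block in $[T_k,T_0]$ has a fraction at least $(1-\theta)/2$ of $(k,\beta)$-steady times, for each $\beta$.

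*The network evaluates the formula.* Assume both good events. We prove the following by downward induction on $k$:

> If $T_k\le t\le T_0$ and $\xi_1,\dots,\xi_k$ are constant on $[t-T_k,t]$, then $u_k(t)$ encodes $\Phi_k(\xi_1,\dots,\xi_k)$.

The average of two high signals is at least $1-\theta$. If either signal is low, the average is at most $0.55$. Thus $\Gamma_1$ computes NAND after $J$ steps of correct inputs, which proves the case $k=q$.

For the step from $k$ to $k-1$, consider the $J$ blocks of length $\ell_k$ preceding $t$. Each time $s$ in these blocks satisfies $[s-T_k,s]\subseteq[t-T_{k-1},t]$. If $s$ is $(k,\beta)$-steady, then $u_k(s)$ encodes $\Phi_k(\xi_1,\dots,\xi_{k-1},\beta)$.

If both values of $\Phi_k$ are true, each block has mean at least $(1-\theta)^2\ge1-2\theta$, so $u_{k-1}(t)$ is low. Otherwise each block has mean at most $1-\frac9{20}(1-\theta)<2/3$, so $u_{k-1}(t)$ is high. This completes the induction. In particular, $u_0(T_0)$ encodes $\Phi_0$ with probability at least $0.98$.

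*Passing to stationarity.* Let $n$ be the number of players. Multiply every recovery and transmission probability by $1-1/(100nT_0)$. The new network satisfies the hypotheses of the theorem, and each $\xi_k$ is uniform under its stationary law.

Start both networks from the same sample of that law. They can be coupled to agree until $T_0$ with probability at least $0.99$. Thus the stationary mean of $u_0$ in the new network is at least $0.97(1-\theta)$ if the formula is true, and at most $0.13$ otherwise. By symmetry, this mean equals $p_i$ for any player $i$ in the last group.

Both $n$ and $\log T_0$ are polynomial in the size of the formula, so the reduction takes polynomial time. ∎

## 4. Equilibrium Results

Each term of the payoff in [1, Eq. (1)] depends on the state of at most one player. The true long-run payoff at a strategy profile $X$ therefore has the form

$$
w_i(X)=v_{i0}(X)+\sum_{j=1}^nv_{ij}(X)\,p_j(X).
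$$

Suppose each player has an explicitly listed finite set of strategies. Suppose also that the network and the rational coefficients $v_{ij}$ are computable from $X$ in polynomial time, and that $|v_{ij}|\le1$. The *regret* of $X$ is the largest gain that one player can obtain by changing strategy. Nash equilibria are the profiles of regret zero.

**Theorem 5.** *Let $\gamma\in(0,1)$, and suppose (H) holds at $X$ and at every unilateral deviation from $X$. With probability at least $3/4$, one can estimate the regret to within $\gamma$ and find, for every player, a response within $\gamma$ of the best payoff. The time is polynomial in the input length and $1/\gamma$.*

*Without (H), it is PSPACE-hard to distinguish a Nash equilibrium from a profile of regret at least $3/10$.*

*Proof.* Apply Theorem 3 with $\varepsilon=\gamma/(4n)$ to $X$ and to each deviation. Take medians of repeated runs, so that all estimates are accurate simultaneously with probability at least $3/4$. Each payoff then has error at most $n(e^\varepsilon-1)\le\gamma/2$, which proves the first part.

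For the second part, use the network and player $i$ of Theorem 4. Give every other player a single strategy. Give $i$ two strategies that do not affect contagion: bearing the loss, with payoff $-I_i$, and buying insurance, with payoff $-1/2$. Bearing the loss is an equilibrium if $p_i\le1/5$. It has regret at least $3/10$ if $p_i\ge4/5$. ∎

## 5. A Numerical Example with Two Players

Separated time scales matter even for one producer and one buyer. Give the producer $s_{10}=a\pi$ and $f_1=a(1-\pi)$, where $0<a\le1$ and $0<\pi<1$. It is infected with probability $\pi$, and $a$ measures how quickly its state is refreshed. Give the buyer $s_{21}=s$, $f_2=f$ and $s_{20}=0$.

With $y=\mathbb E[I_1I_2]$, stationarity gives

$$
fp_2=s(\pi-y),\qquad y=a\pi p_2+(1-a)\big((1-f)y+s(\pi-y)\big).
$$

Solving these equations,

$$
p_2=\frac{s\pi}{f+s\kappa},\qquad \kappa=\pi+(1-\pi)\frac{(1-a)f}{a+(1-a)f}.
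$$

Formula (2) replaces $\kappa$ by $\pi$, and so does not depend on $a$.

| Producer speed $a$ | $1$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| Forward substitution $p_2^*$ | 0.9804 | 0.9804 | 0.9804 | 0.9804 |
| True probability $p_2$ | 0.9804 | 0.5024 | 0.0198 | 0.0101 |

*Table 1. Infection of the buyer for $\pi=0.01$, $s=1/2$ and $f=10^{-4}$. Every column satisfies (H).*

A slow producer concentrates its transmissions in rare, long outbreaks. Most of them reach a buyer who is already infected. Offered the insurance in the proof of Theorem 5, a buyer relying on (2) would always accept, although declining is much better in the last two columns.

## 6. Discussion and Applications

Under (H), acyclicity makes the stochastic model efficiently approximable. An infection path can last a very long time, but it changes hands at most $n$ times. Lemma 1 turns this fact into control of the approximation error. Taking $B$ to be the set of all players in Theorem 3 gives the probability that the network contains any infection. This is the "naïve risk" of [1], without an independence approximation.

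The proof also covers the continuous-time process on an acyclic network, with rational rates and positive recovery rates. Choose one recovery or exposure per step, with probability proportional to its rate. This chain has the same stationary law, and its step is an explicit law on triangular matrices. The bounds used in Theorem 3 follow by prescribing either $n$ successive recoveries or the exposures along a path.

Theorem 2 permits dependence among the entries of a matrix, so it can describe shipments that expose many buyers at once. It also applies to nondeterministic automata whose only cycles are self-loops. For these, it approximates the fraction of words of length $T$ that are accepted, provided the fraction is at least $2^{-b}$. The time is polynomial in the size of the automaton, $b$, $1/\varepsilon$ and $\log T$. The schemes in [5, 6] handle all automata and all fractions, but take time polynomial in $T$.

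We have not optimized the running time, and the constants in Theorem 4 are far too large to describe a realistic market. That theorem uses players with $f_i+\sigma_i$ close to $2$. We do not know the complexity when every such sum is at most a fixed constant strictly between $1$ and $2$.

## Appendix A. A Sampling Lemma

The sampling method is standard, and is closest to the sparsification of coverage functions by Rafiey and Yoshida [18]. We also give weight to zeros on the diagonal, which produces the factor $\delta(A,B)$ in (4).

**Lemma 2.** *Given an explicit law $\mu$ and $\eta,\beta\in(0,1/2]$, one can produce a law on at most $N=O\big(d^4\eta^{-2}(d+\log(1/\beta))\big)$ matrices from the support of $\mu$. It is an $\eta$-sketch of $\mu$ with probability at least $1-\beta$. The time is polynomial in $N$ and the length of $\mu$.*

*Proof.* Consider the whole space, the events $\{M_{ji}=1\}$, and the events $\{M_{ii}=0\}$. List those of positive probability as $G_1,\dots,G_U$, so that $U\le3d^2$. Define

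$$
\psi(M)=\sum_{k=1}^U\frac{\mathbf 1_{G_k}(M)}{\mu(G_k)}.
$$

Draw $N$ independent matrices from the probability law $\mu(M)\psi(M)/U$. Give each draw $M$ the mass $U/(N\psi(M))$, and call the resulting measure $\tilde\mu$.

Suppose an event $Z$ and a number $c>0$ satisfy $\mu(Z)\le c$, and $\psi\ge1/c$ on the part of $Z$ in the support of $\mu$. Then $\tilde\mu(Z)$ is an average of $N$ independent variables in $[0,Uc]$ with mean $\mu(Z)$. With $\zeta=\eta/8$,

$$
P\big(|\tilde\mu(Z)-\mu(Z)|>\zeta c\big)\le2e^{-2N\zeta^2/U^2}.
$$

Apply this in the following cases.

1. $Z$ is the whole space and $c=1$.
2. $Z=\mathcal E(A,B)$ and $c=\mu(Z)$. Every matrix in $Z$ belongs to some event $\{M_{ji}=1\}\subseteq Z$.
3. $Z=\mathcal E(A,B)^c$ and $c=\delta(A,B)$. Here $Z\subseteq\{M_{ii}=0\}$ for every $i\in A\cap B$, and $\psi\ge1$ everywhere.

If $c=0$, both measures vanish on $Z$. There are at most $2\cdot4^d+1$ cases, so the stated $N$ makes all the estimates hold with probability at least $1-\beta/2$. The remaining $\beta/2$ covers approximating the draws with fair coins.

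Normalize $\tilde\mu$ to obtain $\hat\mu$. In every case above,

$$
|\hat\mu(Z)-\mu(Z)|\le\frac{2\zeta c}{1-\zeta}\le4\zeta c .
$$

The error on $\mathcal E(A,B)$ is therefore at most $4\zeta\min\{\mu(\mathcal E(A,B)),\delta(A,B)\}$. These two numbers sum to at least one, so their minimum is at most twice their product. This proves (4). ∎

## Appendix B. A Gate Lemma

**Lemma 3.** *There are a constant $\omega>0$, an integer $J$, and gates $\Gamma_\ell$ for $\ell\ge1$ with the following properties. The gates have a fixed number of units and are computable in time polynomial in $\log(2\ell)$. In any $\omega$-run on $[t-J\ell,t]$, divide the times before $t$ into $J$ blocks of length $\ell$. The output at $t$ is low if every block has input mean at least $1-2\theta$. It is high if every block has input mean at most $2/3$.*

*Proof.* **Step 1: cancellation.** Write $(a,b)$ for the periodic signal equal to $a$ when $c=1$ and to $b$ when $c=0$. A unit with $f=1$ and drive $(a,b)\in[0,1)^2$ has the periodic state $(b',a')$, where

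$$
a'=\frac{a(1-b)}{1-ab},\qquad b'=\frac{b(1-a)}{1-ab}.
$$

Note that $a'\le a$, $b'\le b$, and $(1-a')/(1-b')=(1-a)/(1-b)$. If $a\ge b$, then $a'\ge b'$ and $b'\le b/(1+b)$. After $k$ iterations, the smaller value is thus at most $1/k$. The preserved ratio puts the larger value within $1/k$ of $(a-b)/(1-b)$.

A *chain* is a sequence of units with $f=1$, each after the first driven by its predecessor's output. For even $k$, the periodic output of a chain of length $k$, without noise, is within $1/k$ in each coordinate of

$$
\Psi(a,b)=\left(\frac{(a-b)_+}{1-b},\ \frac{(b-a)_+}{1-a}\right).
$$

For odd $k$, the coordinates are exchanged.

**Step 2: a decreasing response.** Let $z\in[0,1/2]$ be a constant signal, and let $k$ be even. Drive a chain of length $k$ by $(z+c)/2$, and a chain of length $k+1$ by $(z+c)/3$. As $k\to\infty$, their periodic outputs $P$ and $P'$ tend to

$$
\Big(\frac1{2-z},\,0\Big)\qquad\text{and}\qquad\Big(0,\,\frac1{3-z}\Big).
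$$

Drive a third chain, of length $k$, by $(4c+9P+25P')/40$. The identity

$$
4+\frac9{2-z}-\frac{25}{3-z}=\frac{(1-2z)^2}{(2-z)(3-z)}
$$

shows that its output tends to $(g,0)$, where

$$
g=\frac{(1-2z)^2}{(2-z)(95-40z)}\in\left[\frac{(1-2z)^2}{200},\ \frac{(1-2z)^2}{100}\right].
$$

Feed this output into a final unit with $f=\varphi:=10^{-10}$. Under the drive $(g,0)$, its two periodic values are

$$
Y=\frac{g}{g+\varphi(2-\varphi-g)}\qquad\text{and}\qquad(1-\varphi)Y .
$$

If $z\le9/20$, then $g\ge5\cdot10^{-5}$, and both values are at least $1-\varphi-2\varphi/g\ge1-\theta/2$. If $z\ge1/2-\theta$, both are at most $g/\varphi\le1/25$.

All periodic drives in this construction lie in $[0,19/20]^2$. On this square, $\Psi$ and the periodic response of the final unit are uniformly continuous. So the convergence as $k\to\infty$ is uniform in $z$. Fix $k$ such that the final periodic values are within $\theta/4$ of their limits.

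**Step 3: noise and initial states.** Compare a run with the periodic solution $\bar y,\bar h$ of Step 2. For each unit, the error $e=y-\bar y$ satisfies

$$
e(t+1)=(1-f-\bar h(t))e(t)+(1-y(t))(h(t)-\bar h(t)).
$$

Here $|1-f-\bar h|\le1-\varphi$. If the drive error is at most $\gamma$ for $r$ consecutive steps, the state error is then at most $(1-\varphi)^r+\gamma/\varphi$.

Apply this bound to the finitely many units in order. We obtain an integer $K\ge1$ and a rational $\omega\in(0,\theta/10)$ with the following property. If the signal supplied in place of $z$ stays within $2\omega$ of $z$ on $[t-K,t]$, then any $\omega$-run has final output within $\theta/4$ of the periodic value at time $t$. That output is high if $z\le9/20$, and low if $z\ge1/2-\theta$.

**Step 4: averaging the input.** Set $\alpha=\omega/(4K)$ and $\rho=\alpha/\ell$. Choose $J\ge K$ with $(1-\alpha)^J\le\alpha$. Complete $\Gamma_\ell$ with a first unit having recovery parameter $\rho$ and drive $\rho u(t)$. Its output is supplied in place of $z$.

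The state of this unit changes by $\rho(u(1-y)-y)$ in one step, and hence by at most $\rho$. A block with input mean $\bar u$ therefore takes the state $y$ to

$$
y+\alpha\big(\bar u(1-y)-y\big)+E,\qquad |E|\le2\rho\sum_{j<\ell}j\rho\le\alpha^2 .
$$

For $v\in[0,1]$, put $z_v=v/(1+v)$, so that $v(1-y)-y=(1+v)(z_v-y)$. If $\bar u\le v$, the value of $(y-z_v)_+$ after the block is at most $(1-\alpha)(y-z_v)_++\alpha^2$. After $J$ such blocks, $y(t)\le z_v+2\alpha$. In the same way, $J$ blocks with $\bar u\ge v$ give $y(t)\ge z_v-2\alpha$.

Taking $v=1$ shows that $y(t)\le1/2+2\alpha$ in all cases. Set $z=\min(y(t),1/2)$. On $[t-K,t]$, the state is within $(K+2)\alpha\le\omega$ of $z$. The output is thus within $2\omega$ of $z$, and Step 3 applies.

If every block has mean at most $2/3$, then $z\le2/5+2\alpha\le9/20$, and the final output is high. If every block has mean at least $1-2\theta$, then

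$$
z\ge\frac12-\frac{\theta}{2-2\theta}-2\alpha\ge\frac12-\theta,
$$

and the final output is low. ∎
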